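\documentclass{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,hyperref}
\hypersetup{hidelinks}
\newlist{alphalist}{enumerate}{1}
\setlist[alphalist]{label=(\alph*)}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Rea}{Re}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\title{Rayleigh-Residual Flow: Capture Probabilities for Normal Matrices
with Independent Planar Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{frontmatter}
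\begin{abstract}
We determine which eigenvalues are found by the exact negative gradient flow
of the squared Rayleigh residual, for a normal $n\times n$ matrix whose
eigenvalues are drawn independently from a positive Lipschitz density on a
planar convex body. From a Haar start, the limiting eigenvalue concentrates at
one deterministic point, with Gaussian fluctuations of order
$\sqrt{\log n/n}$. For a typical spectrum, the $k$th closest eigenvalue to
this point is captured with probability $\exp(-(1+o(1))k/\log(n/k))$ when
$\log n\,(\log\log n)^6\le k=o(n)$, whatever the density. Consequently, $N$
independent runs find only $(1+o(1))\log N\,\log(n/\log N)$ eigenvalues when
$(\log\log n)^7\le\log N=o(n)$. Gaussian polynomial filters remove this
obstruction. With degree one, $n$ runs find on average a positive fraction of
the spectrum. With a sufficiently large degree, independent of $n$, $O(n)$
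runs find on average any prescribed fraction less than one. For each fixed
degree, however, polynomially many runs miss a layer at the boundary.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

For $A\in M_n(\mathbb C)$ and a unit vector $u\in\mathbb C^n$, put
\[
    z_A(u)=u^*Au,\qquad \rho_A(u)=\|Au-z_A(u)u\|^2 .
\]
Shen \cite{Shen} proved that the only local minima of $\rho_A$ on
$\mathbb{CP}^{n-1}$ are the eigenlines, and proposed to compute the eigenpairs
of a normal matrix by many independent descents. In idealized form, one
\emph{run} consists of three steps:
\begin{enumerate}
\item Draw $u$ from Haar measure.
\item Optionally, replace $u$ by $q(A)u/\|q(A)u\|$ for a random polynomial $q$.
\item Follow the negative gradient flow of $\rho_A$ and return the limit
$\lambda_*$ of $z_A$.
\end{enumerate}
The value of this procedure depends on the \emph{capture probabilities}
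$P_j$, the probabilities that $\lambda_*$ is the eigenvalue $\lambda_j$.
Without a filter they are the normalized volumes of the basins of attraction.
It is shown in \cite[Proposition~7.1]{Shen} that the \emph{initial} Rayleigh
point is concentrated, and finite-time experiments there suggest that
low-degree filters improve the coverage of the spectrum. The capture
probabilities themselves were left undetermined.

We compute their logarithmic asymptotics when the eigenvalues are independent,
with a positive Lipschitz density $f$ on a convex body $K\subset\mathbb C$.
This includes the uniform disk used in \cite{Shen}. The density determines a
point $\zeta\in\inte K$. Rank the eigenvalues by their distance from $\zeta$.
For a typical spectrum and unfiltered starts, Theorem~\ref{thm:capture} gives
\[
    P_{(k)}=\exp\Bigl(-(1+o(1))\frac{k}{\log(n/k)}\Bigr),
    \qquad \log n\,(\log\log n)^6\le k=o(n).
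\]
Neither $f$ nor $K$ appears in this law. It implies that $n^a$ runs, for fixed
$a>0$, find only $(a+o(1))\log^2n$ of the $n$ eigenvalues. A positive fraction
of the spectrum requires exponentially many runs.

Filtering reduces this cost from exponential to linear, which is the optimal
order. By Theorem~\ref{thm:filter}, on any compact part of $\inte K$ a Gaussian
filter of sufficiently large fixed degree gives most eigenvalues a capture
probability of order $1/n$. On a fixed disk around $\zeta$, degree one suffices.

Two known constructions are close to ours. First, the planar equation
\eqref{eq:w} below is a continuous form of annealed mean shift \cite{SBH}. At
half the speed it would be the reverse heat flow transport \cite{KM}, whose
relation to mean shift is discussed in \cite{CZ}. With Brownian noise added it
would be stochastic localization \cite{Eldan}, or stochastic state reduction
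\cite{ABBH}, for which the spectral weights are martingales. These relatives
have an explicit terminal law by construction, while the residual flow does not.

Second, Theorem~\ref{thm:expansion} identifies $\lambda_*-\zeta$, to leading
order, with the Coulomb field at $\zeta$ of the spectral measure of the start,
minus its mean. This field and the scale $\sqrt{\log n/n}$ are familiar from
planar matching \cite{AKT,AST} and gravitational allocation \cite{NSV,HPZ}. We
borrow two ideas from that subject: linearizing around a heat-smoothed density,
and bounding travel times by Liouville's formula.

Section~\ref{sec:planar} reduces the flow to the plane and gives a criterion for
capture. Section~\ref{sec:continuum} constructs $\zeta$.
Section~\ref{sec:limit} describes the limiting eigenvalue, with a central limit
theorem in Corollary~\ref{cor:clt}. Section~\ref{sec:capture} proves the capture
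law, and Section~\ref{sec:filter} treats filters. We count runs of the exact
flow throughout. Euler discretizations, Hermitian matrices and nonnormal
matrices are not covered.

\section{Residual flow as a planar equation}\label{sec:planar}

Let $A=\diag(\lambda_1,\dots,\lambda_n)$, $n\ge2$, have simple spectrum in the
closed unit disk. By unitary and affine covariance
\cite[Proposition~2.1]{Shen}, every normal matrix with simple spectrum reduces
to this form. We identify $\mathbb C$ with $\mathbb R^2$, write
$\langle x,y\rangle=\Rea(\bar xy)$, and denote closed disks by $D(a,R)$.

We use the time $s=4t$, where $t$ is the time of \cite{Shen}; a prime on a
function of time denotes $d/ds$. By \cite[Proposition~4.1]{Shen}, the weights
$p_i=|u_i|^2$ satisfy
\begin{equation}\label{eq:p}
    p_i'=p_i(\rho-d_i),\qquad d_i=|\lambda_i-z|^2,\quad
    z=\sum_ip_i\lambda_i,\quad \rho=\sum_ip_id_i .
\end{equation}

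\begin{definition}
For a nonzero finite positive measure $\nu$ on the unit disk, put
\[
    z_\nu(s,W)=\frac{\int x\,e^{2\langle x,W\rangle-s|x|^2}d\nu(x)}
    {\int e^{2\langle x,W\rangle-s|x|^2}d\nu(x)} .
\]
A \emph{$\nu$-trajectory} is a solution of $W'=z_\nu(s,W)$, $s\ge0$. In the
variables $\sigma=s^{-1/2}$ and $w=W/s$ this equation reads
\begin{equation}\label{eq:w}
    \sigma\frac{dw}{d\sigma}=-2b_\nu(\sigma,w),
\end{equation}
where
\[
    Z_\nu(\sigma,w)=\int e^{-|x-w|^2/\sigma^2}d\nu,\qquad
    b_\nu(\sigma,w)=\frac1{Z_\nu(\sigma,w)}\int(x-w)e^{-|x-w|^2/\sigma^2}d\nu .
\]
The trajectory with $W(0)=0$ is denoted by $w_\nu(\sigma)$.
\end{definition}

The scale $\sigma$ decreases as time increases. We have $|z_\nu|\le1$, and
$\nabla_Wz_\nu$ is twice the covariance matrix of the tilted probability
measure, so its norm is at most $2$. Hence a trajectory exists for all $s$ and
is determined by its value at any one time. Being a time average of $z_\nu$, the
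point $w_\nu$ lies in the convex hull of the support of $\nu$.

Let $\nu=\sum_i\nu_i\delta_{\lambda_i}$. By \cite[Proposition~4.4]{Shen}, the
$\nu$-trajectory with $W(0)=\beta$ describes the residual flow with initial
weights proportional to $\nu_ie^{2\langle\beta,\lambda_i\rangle}$, through
\begin{equation}\label{eq:dictionary}
    p_i=\frac{\nu_i\,e^{-|\lambda_i-w|^2/\sigma^2}}{Z_\nu(\sigma,w)},
    \qquad z=w+b_\nu(\sigma,w).
\end{equation}
A Haar start corresponds to $\beta=0$ and to the measure
\[
    \nu_n=\frac1n\sum_iE_i\delta_{\lambda_i},
\]
with independent mean-one exponential variables $E_i$. A filter $q$ replaces
$\nu_n$ by $|q|^2\nu_n$.

The first lemma says that an eigenvalue holding a majority of the weight wins.

\begin{lem}\label{lem:majority}
\begin{alphalist}
\item If $p_j>1/2$ at some time, then $p_j\to1$.
\item Let $\nu$ be carried by the spectrum, let $a=\lambda_j$ and $y>0$, and let
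$w$ be a $(\nu+y\delta_a)$-trajectory. For $\sigma<\tilde\sigma$,
\[
    |w(\sigma)-a|\le|w(\tilde\sigma)-a|
    +2\int_\sigma^{\tilde\sigma}|b_\nu(\tau,w(\tau))|\frac{d\tau}\tau .
\]
If $|w(\sigma)-a|\le\sigma$ and $y>eZ_\nu(\sigma,w(\sigma))$ for some $\sigma$,
then $p_j\to1$.
\end{alphalist}
\end{lem}

\begin{proof}
Apply Cauchy--Schwarz to $p_j(\lambda_j-z)=-\sum_{i\ne j}p_i(\lambda_i-z)$. This
gives $p_j^2d_j\le(1-p_j)(\rho-p_jd_j)$, that is, $p_jd_j\le(1-p_j)\rho$.
Therefore $p_j'\ge(2p_j-1)\rho$. If $g$ is the least spectral gap, then
\begin{equation}\label{eq:gap}
    \rho=\frac12\sum_{i,l}p_ip_l|\lambda_i-\lambda_l|^2
    \ge\frac{g^2}2\bigl(1-\max_ip_i\bigr),
\end{equation}
and (a) follows. For (b), note that $b_{\nu+y\delta_a}$ is a convex combination
of $b_\nu$ and $a-w$, and the second vector can only decrease $|w-a|$. The last
assertion follows from (a) and \eqref{eq:dictionary}.
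\end{proof}

In particular, for a Haar start, $P_j\ge\PP\{p_j(0)>1/2\}=2^{1-n}$. Next we bound
the motion at late times.

\begin{lem}\label{lem:late}
Fix $a_1,\dots,a_n>0$ and let the initial weights be proportional to $a_iE_i$.
Almost surely the flow converges to an eigenline, with eigenvalue $\lambda_*$.
There is an absolute constant $C$ such that, for each $M\ge1$, with probability
at least $1-e^{-M}$,
\[
    |z(s)-\lambda_*|\le C\,\frac{M+\log(ns)}{\sqrt s}
    \qquad\text{for all }s\ge1 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:p}, $\rho'=-\sum p_i(d_i-\rho)^2$ and
$z'=\sum p_i(\rho-d_i)(\lambda_i-z)$. Thus $\rho$ is nonincreasing and
$|z'|^2\le-\rho\rho'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:length}
    \int_s^{2s}|z'|\le\sqrt s\,\rho(s).
\end{equation}

Fix the $E_i$ and $s\ge1$, and vary $W(0)=\beta$ in $D(0,1/n)$. The vector field
$z_\nu$ has divergence $2\rho$. So the injective map $\beta\mapsto W(s)$ has
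Jacobian $\exp(2\int_0^s\rho)\ge e^{2s\rho(s)}$, and its image lies in
$D(0,2s)$. Hence the fraction of $\beta$ for which $s\rho(s)\ge y$ is at most
$4n^2s^2e^{-2y}$.

Starting at $\beta$ amounts to multiplying $E_i$ by
$c_i=e^{2\langle\beta,\lambda_i\rangle}\in[e^{-2/n},e^{2/n}]$. By
\cite[Proposition~7.2]{Shen}, the normalized vector $(c_iE_i)$ has density
$\prod c_i^{-1}(\sum p_i/c_i)^{-n}\ge e^{-4}$ with respect to the uniform law on
the simplex. Averaging over $\beta$, we obtain for the original start
\[
    \PP\{s\rho(s)\ge y\}\le4e^4n^2s^2e^{-2y}.
\]
Take $y=M+2\log(ns)+3$ and sum over $s=1,2,4,\dots$ The total is at most
$e^{-M}$. Outside this event $\rho\to0$, so the flow converges by \eqref{eq:gap}
and Lemma~\ref{lem:majority}. Summing \eqref{eq:length} gives the estimate.
Since $M$ is arbitrary, convergence is almost sure.
\end{proof}

\section{The flow for a continuous spectrum}\label{sec:continuum}

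\emph{From now on, $K$ is a compact convex set with nonempty interior, $f$ is a
probability density on $K$ which is Lipschitz and strictly positive on $K$, and
$\lambda_1,\dots,\lambda_n$ are independent with law $\mu=f\,dx$.} We normalize
$K\subset D(0,1)$. We write $\PP$ for the full probability and $\PP_A$ for the
probability conditional on the spectrum, so that
$P_j=\PP_A\{\lambda_*=\lambda_j\}$. Constants $c,C>0$ may depend on $K$ and $f$
and may change from line to line.

We need to measure how close $\nu_n$ is to $\mu$ near a point, at a given scale.

\begin{definition}
Let $H$ be the Hilbert space of real functions on $\mathbb R^2$ with norm
$\|\phi\|_H^2=\sum_{i=0}^2\int|\nabla^i\phi(y)|^2e^{2|y|}dy$. For a signed
measure $\eta$ on $K$, a point $a$, and $0<\sigma\le1$, put
\[
    [\eta]_{a,\sigma}=\sigma^{-2}\sup_{\|\phi\|_H\le1}
    \Bigl|\int\phi\Bigl(\frac{x-a}\sigma\Bigr)d\eta(x)\Bigr| .
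\]
\end{definition}

Sobolev's inequality on unit disks gives $|\phi(y)|\le Ce^{-|y|}\|\phi\|_H$.
This bound, a change of variables, and the product rule give, respectively,
\begin{align}
    [\eta]_{a,\sigma}&\le C\sigma^{-2}\int e^{-|x-a|/\sigma}d|\eta|,
    \label{eq:D1}\\
    [\eta]_{v,\tau}&\le C_B[\eta]_{a,\sigma}
    \qquad(\sigma/2\le\tau\le\sigma,\ |v-a|\le B\sigma),\label{eq:D2}\\
    [g\eta]_{a,\sigma}&\le C\|g\|_{C^2}[\eta]_{a,\sigma}.\label{eq:D3}
\end{align}
Here and below, $C^2$ norms and sup norms are taken on $D(0,2)$.

\begin{lem}\label{lem:drift}
Let $w,a\in K$, let $0<\sigma\le1$, and let $\nu$ be a nonzero positive measure
on $K$. There is $\eps_0\in(0,1)$ such that the following hold, with all
functions evaluated at $(\sigma,w)$.
\begin{alphalist}
\item $Z_\mu\asymp\sigma^2$, $|b_\mu|\le C\sigma$ and $\|\nabla b_\mu\|\le C$.
\item If $\dist(w,\partial K)\ge d$, then
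$Z_\mu=\pi f(w)\sigma^2(1+O_d(\sigma))$, $|b_\mu|\le C_d\sigma^2$ and
$\|\nabla b_\mu\|\le C_d\sigma$.
\item If $\gamma=[\nu-\mu]_{w,\sigma}\le\eps_0$, then $Z_\nu\asymp\sigma^2$ and
\[
    |Z_\nu-Z_\mu|\le C\gamma\sigma^2,\qquad |b_\nu-b_\mu|\le C\gamma\sigma,
    \qquad \|\nabla b_\nu-\nabla b_\mu\|\le C\gamma .
\]
\item $|w_\nu(\sigma)-w_\mu(\sigma)|\le C_\sigma[\nu-\mu]_{a,1}$.
\end{alphalist}
The constants depend on $f$ only through its minimum, its maximum and its
Lipschitz constant, and $f$ need not be normalized. In (d), only a lower bound
on $\mu(K)$ is needed.
\end{lem}

\begin{proof}
Put $x=w+\sigma y$. Then $b/\sigma$ is the mean of $y$ under the tilted measure,
and $\nabla b=2\operatorname{Cov}(y)-I$. Both are rational functions of the
moments $\sigma^{-2}\int Q(y)e^{-|y|^2}d\nu(x)$, where $Q$ is a monomial of
degree at most two. Only the zeroth moment $\sigma^{-2}Z$ occurs in the
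denominators.

For $\mu$ these moments are bounded. The zeroth one is bounded below, because
$w+\sigma(K-w)\subset K$. This proves (a). In case (b) the moments differ by
$O_d(\sigma)$ from those of the constant density $f(w)$ on the plane, for which
$b\equiv0$. In case (c) the moments of $\nu$ and $\mu$ differ by $O(\gamma)$.

For (d), multiply the integrands defining $z_\nu$ by a smooth cutoff equal to
one on $K$, and use them as test functions. This gives
$|z_\nu-z_\mu|\le C_\sigma[\nu-\mu]_{a,1}$ for $s,|W|\le\sigma^{-2}$. Now apply
Gronwall's inequality.
\end{proof}

\begin{prop}\label{prop:zeta}
The limit $\zeta=\lim_{\sigma\to0}w_\mu(\sigma)$ exists and lies in the interior
of $K$. Moreover, $|w_\mu(\sigma)-\zeta|\le C\sigma^2$ for $\sigma\le1$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:drift}(a), $|dw_\mu/d\sigma|\le C$. So the limit exists, and
$y(\sigma)=(w_\mu(\sigma)-\zeta)/\sigma$ is bounded.

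Suppose that $\zeta\in\partial K$. As $\sigma\to0$, the sets $(K-\zeta)/\sigma$
increase, up to a null set, to a sector $T$ of angle at most $\pi$. Let $\omega$
be the unit vector along its bisector. By dominated convergence,
\[
    \sigma^{-1}\langle\omega,b_\mu(\sigma,w_\mu)\rangle=F(y(\sigma))+o(1),
    \qquad
    F(y)=\frac{\int_T\langle\omega,x-y\rangle e^{-|x-y|^2}dx}
    {\int_Te^{-|x-y|^2}dx}.
\]
Each line parallel to $\omega$ meets $T$ in a half-line pointing in the
direction $\omega$. Since $\int_{t_0}^\infty te^{-t^2}dt>0$ for every real
$t_0$, the continuous function $F$ is positive. Hence, for small $\sigma$, the
quantity $\langle\omega,w_\mu-\zeta\rangle$ strictly increases as $\sigma$
decreases. But it is nonnegative and tends to zero, a contradiction.

The last estimate now follows from Lemma~\ref{lem:drift}(b).
\end{proof}

For a centrally symmetric law $\mu$, the point $\zeta$ is its center. The last
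ingredient is a concentration estimate.

\begin{lem}\label{lem:bernstein}
For fixed $a$ and $0<\sigma,\gamma\le1$,
\[
    \PP\{[\nu_n-\mu]_{a,\sigma}>\gamma\}\le2e^{-cn\sigma^2\gamma^2}.
\]
\end{lem}

\begin{proof}
We use Bernstein's inequality in a separable Hilbert space \cite{PS}: if the
$V_i$ are independent and centered, and
$\sum_i\EE\|V_i\|^l\le\frac12l!\,B^2G^{l-2}$ for all $l\ge2$, then
\[
    \PP\Bigl\{\Bigl\|\sum_iV_i\Bigr\|\ge y\Bigr\}
    \le2\exp\Bigl(-\frac{y^2}{2B^2+2Gy}\Bigr).
\]
Let $V_i\in H^*$ be the functional $\phi\mapsto E_i\phi((\lambda_i-a)/\sigma)$
minus its mean. By the Sobolev bound, $\EE\|V_i\|^l\le l!\,C^l\sigma^2$. So we
may take $B^2=Cn\sigma^2$, $G=C$ and $y=n\sigma^2\gamma$.
\end{proof}

\section{Concentration of the limiting eigenvalue}\label{sec:limit}

In this section and the next, the start is unfiltered. We describe $\lambda_*$
outside an event of probability $e^{-cM}$. A \emph{level} is a power of two $M$
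with $(\log\log n)^{3/2}\le M\le\eps_1n$. For a level $M$, put
\[
    \ell=\sqrt{M/n},\qquad \Lambda=\log(n/M),\qquad \sigma_1=\ell\Lambda^2 .
\]
We take $n$ large and the constant $\eps_1$ small, so that $M$ and $\Lambda$ are
as large as needed. In particular $\sigma_1^2\le\ell$, and $D(\zeta,3\sigma_1)$
stays at a fixed distance from $\partial K$. Put $\kappa=\pi f(\zeta)$ and
\[
    h(x)=\frac{e^{-|x-\zeta|^2}-e^{-|x-\zeta|^2/\sigma_1^2}}{\overline{x-\zeta}},
    \qquad X(\nu)=\frac1\kappa\int h\,d(\nu-\mu).
\]
Thus $h(A)$ is a regularization of the adjoint resolvent
$((A-\zeta I)^{-1})^*$. We have $|h(x)|\le1/\max(|x-\zeta|,\sigma_1)$. Regarding
$h$ as a vector in $\mathbb R^2$ and using polar coordinates at $\zeta$, we get
\begin{equation}\label{eq:hmoments}
    \int hh^Td\mu=\kappa\log(1/\sigma_1)I+O(1)
    =\frac{\kappa\Lambda}2I+O(\log\Lambda),
    \qquad \int|h|^4d\mu\le\frac C{\sigma_1^2}.
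\end{equation}

\begin{thm}\label{thm:expansion}
With probability tending to one, the spectrum is such that, for every level
$M\ge(\log\log n)^5$,
\[
    \boxed{\;
    \PP_A\bigl\{|\lambda_*-\zeta-X(\nu_n)|>C\ell\log\Lambda\bigr\}\le e^{-cM}.
    \;}
\]
\end{thm}

We first linearize the flow down to the scale $\sigma_1$. This step is
deterministic.

\begin{lem}\label{lem:linear}
If $[\nu-\mu]_{\zeta,\sigma}\le3\ell/\sigma$ for $\sigma_1\le\sigma\le1$, then
\[
    |w_\nu(\sigma_1)-\zeta|\le C\ell\Lambda,\qquad
    |w_\nu(\sigma_1)-\zeta-X(\nu)|\le C\ell .
\]
\end{lem}

\begin{proof}
Let $\Delta=w_\nu-w_\mu$. By Lemma~\ref{lem:drift}(d), $|\Delta(1)|\le C\ell$.
As long as $|\Delta(\sigma)|\le\sigma$, the points $w_\nu$, $w_\mu$ and $\zeta$
lie in the convex set $K\cap D(\zeta,C\sigma)$. On that set,
Lemma~\ref{lem:drift} and \eqref{eq:D2} give
\begin{equation}\label{eq:tube}
    \|\nabla b_\mu\|\le C\sigma,\qquad |b_\nu-b_\mu|\le C\ell,\qquad
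    \|\nabla(b_\nu-b_\mu)\|\le C\ell/\sigma .
\end{equation}
Hence $\sigma|d\Delta/d\sigma|\le C\ell+C\sigma|\Delta|$, and by Gronwall's
inequality
\[
    |\Delta(\sigma)|\le C\ell\bigl(1+\log(1/\sigma)\bigr)\le C\ell\Lambda<\sigma_1 .
\]
So these bounds hold on all of $[\sigma_1,1]$. With
Proposition~\ref{prop:zeta}, this proves the first estimate.

Using \eqref{eq:tube} again,
\[
    b_\nu(\sigma,w_\nu)-b_\mu(\sigma,w_\mu)=(b_\nu-b_\mu)(\sigma,\zeta)
    +O\Bigl(\sigma|\Delta|+\frac\ell\sigma(\ell\Lambda+\sigma^2)\Bigr).
\]
At the point $(\sigma,\zeta)$ we have $b_\mu=O(\sigma^2)$ and
$1/Z_\nu=(1+O(\sigma+\ell/\sigma))/(\kappa\sigma^2)$. Therefore
\begin{align*}
    b_\nu-b_\mu
    &=\frac1{Z_\nu}\int(x-\zeta-b_\mu)e^{-|x-\zeta|^2/\sigma^2}d(\nu-\mu)\\
    &=\frac1{\kappa\sigma^2}\int(x-\zeta)e^{-|x-\zeta|^2/\sigma^2}d(\nu-\mu)
    +O\Bigl(\ell\sigma+\frac{\ell^2}\sigma\Bigr).
\end{align*}
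Integrate against $2\,d\sigma/\sigma$ over $[\sigma_1,1]$. The main term gives
exactly $X(\nu)$, and the errors give $O(\ell+\ell^2\Lambda/\sigma_1)=O(\ell)$.
Thus $\Delta(\sigma_1)=X(\nu)+O(\ell)$. Finally,
$|w_\mu(\sigma_1)-\zeta|\le C\sigma_1^2\le C\ell$.
\end{proof}

\begin{definition}
A positive measure $\nu$ on $K$ is \emph{$B$-regular} at the level $M$ if
$[\nu-\mu]_{v,\sigma}\le B\ell/\sigma$ for all $v\in D(\zeta,2\sigma_1)$ and
$\ell\le\sigma\le1$.
\end{definition}

Put $\ell_1=2\ell/\eps_0$. If $\nu$ is $2$-regular and $v\in D(\zeta,2\sigma_1)$,
then
\begin{equation}\label{eq:regular}
    \nu(D(v,R))\le CR^2\quad(R\ge\ell),\qquad
    |b_\nu(\sigma,v)|\le C\ell\quad(\ell_1\le\sigma\le\sigma_1).
\end{equation}
The first bound follows by testing against a bump function, and the second from
Lemma~\ref{lem:drift}(b),(c). Write $h_i=h(\lambda_i)$ and
$\mu_n=n^{-1}\sum_i\delta_{\lambda_i}$.

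\begin{lem}\label{lem:typical}
With probability tending to one, the following hold at all levels $M$.
\begin{alphalist}
\item $\PP_A\{\nu_n\text{ is not $1$-regular}\}\le e^{-cM}$.
\item $|X(\mu_n)|\le M^{-1/4}\ell\sqrt\Lambda$.
\item $n^{-1}\sum_ih_ih_i^T=\frac12\kappa\Lambda I+O(\log\Lambda)$.
\item If $M\ge(\log\log n)^5$ and $R_0=\ell M^{-1/4}$, then every dyadic square
in $D(\zeta,3\sigma_1)$ of side $R\ge R_0/4$ contains at least $cnR^2$
eigenvalues.
\end{alphalist}
\end{lem}

\begin{proof}
By \eqref{eq:D2}, regularity follows from the bounds
$[\nu_n-\mu]_{v,\sigma}\le c\ell/\sigma$ at $O(\Lambda)$ dyadic scales, with
$O(\Lambda^4)$ centers at each scale. By Lemma~\ref{lem:bernstein} it fails with
probability at most $C\Lambda^5e^{-cM}$. Since $\log\Lambda\le\log\log n=o(M)$,
Markov's inequality shows that (a), with a smaller $c$, fails with probability at
most $e^{-cM}$.

By \eqref{eq:hmoments}, $\EE|X(\mu_n)|^2\le C\ell^2\Lambda/M$, and the entries of
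the matrix in (c) have variance at most $C/(n\sigma_1^2)\le C/M$. So (b) and (c)
fail with probability $O(M^{-1/2})$.

There are $O(\Lambda^4\sqrt M)$ squares in (d). By the binomial Chernoff bound,
each fails with probability at most $e^{-cnR_0^2}=e^{-c\sqrt M}$, and here
$\log\Lambda\le M^{1/5}$.

Summed over the levels, all these probabilities tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Fix a spectrum as in Lemma~\ref{lem:typical} and write $\nu=\nu_n$. We may assume
that $\nu$ is $1$-regular and that the estimate of Lemma~\ref{lem:late} holds.

We first bound the mass of small disks from below. A sum of $l$ of the $E_i$ is
at most $x$ with probability at most $x^l/l!\le(ex/l)^l$. This equals $e^{-M}$
for $x=le^{-1-M/l}$. Apply this with $l=\lceil cnR^2\rceil$ to each square of
Lemma~\ref{lem:typical}(d). Outside an event of probability $e^{-M/2}$, each such
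square has mass at least $cR^2\exp(-C\ell^2/R^2)$. A disk of radius $R$ contains a
dyadic square of side at least $R/4$, and $R^2\ge\ell^2e^{-\ell^2/R^2}$. Hence
\begin{equation}\label{eq:mass}
    \nu(D(w,R))\ge c\ell^2e^{-C\ell^2/R^2}
    \qquad(|w-\zeta|\le2\sigma_1,\ R_0\le R\le\ell_1).
\end{equation}

Next we bound the drift at scales $\sigma\le\ell_1$. Let $|w-\zeta|\le2\sigma_1$
and $R=\max(R_0,\sqrt{\ell_1\sigma})$. By Jensen's inequality,
\eqref{eq:regular} and \eqref{eq:mass},
\[
    \exp\Bigl(\frac{|b_\nu(\sigma,w)|^2}{2\sigma^2}\Bigr)
    \le\frac{\int e^{-|x-w|^2/(2\sigma^2)}d\nu}{\int e^{-|x-w|^2/\sigma^2}d\nu}
    \le\frac{C\ell^2}{e^{-R^2/\sigma^2}\nu(D(w,R))}
    \le C\exp\Bigl(\frac{R^2}{\sigma^2}+\frac{C\ell^2}{R^2}\Bigr).
\]
Since $\sigma\le R$ and $\sigma\ell\le R^2$, this gives
$|b_\nu(\sigma,w)|\le CR$.

Put $\sigma_2=n^{-1/2}/(M+\log n)$. While $w_\nu$ stays in $D(\zeta,2\sigma_1)$,
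the length of its path between the scales $\sigma_1$ and $\sigma_2$ is at most
\[
    C\ell\log\frac{\sigma_1}{\ell_1}
    +C\int_{\sigma_2}^{\ell_1}\bigl(\sqrt{\ell_1\sigma}+R_0\bigr)\frac{d\sigma}\sigma
    \le C\ell\log\Lambda+CR_0(\log M+\log\log n)\le C\ell\log\Lambda .
\]
The last step uses $\log\log n\le M^{1/5}$. By Lemma~\ref{lem:linear} this path
starts in $D(\zeta,\sigma_1)$, so it cannot leave $D(\zeta,2\sigma_1)$, and
\[
    w_\nu(\sigma_2)=\zeta+X(\nu)+O(\ell\log\Lambda).
\]
At the scale $\sigma_2$ we have $|z-w_\nu|=|b_\nu|\le C\ell$, and
Lemma~\ref{lem:late} gives $|z-\lambda_*|\le Cn^{-1/2}\le C\ell$.
\end{proof}

\begin{cor}\label{cor:clt}
Under $\PP$, as $n\to\infty$,
\[
    \boxed{\;
    \sqrt{\frac{\pi f(\zeta)\,n}{2\log n}}\;(\lambda_*-\zeta)
    \ \Longrightarrow\ \mathcal N_{\mathbb C}(0,1).\;}
\]
\end{cor}

\begin{proof}
Take the least level $M\ge(\log\log n)^5$. Then $\Lambda\sim\log n$ and
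$\ell\log\Lambda=o(\sqrt{\log n/n})$. The variable $X(\nu_n)$ is a sum of $n$
independent centered terms. Since $\EE E_i^2=2$ and $\int|h|\,d\mu\le C$, its
covariance matrix is $(\Lambda/(\kappa n))(I+o(1))$ by \eqref{eq:hmoments}. The
fourth-moment Lyapunov ratio is $O(1/(n\sigma_1^2\Lambda^2))$, which tends to
zero.
\end{proof}

\section{Capture probabilities and spectral coverage}\label{sec:capture}

Let $\lambda_{(k)}$ be the $k$th closest eigenvalue to $\zeta$, and let $P_{(k)}$
be its capture probability. The next theorem is our main result. Its lower bound
concerns each individual basin, which is much finer than the resolution of
Theorem~\ref{thm:expansion}.

\begin{thm}\label{thm:capture}
Let the spectrum be as in Section~\ref{sec:continuum}, and let the start be
Haar-distributed. For every $\eps>0$ there is $\alpha>0$ such that, with
probability tending to one, for all $k$ with
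$\log n\,(\log\log n)^6\le k\le\alpha n$,
\[
    \boxed{\;
    \exp\Bigl(-\frac{(1+\eps)k}{\log(n/k)}\Bigr)
    \le P_{(k)}\le\sum_{j\ge k}P_{(j)}
    \le\exp\Bigl(-\frac{(1-\eps)k}{\log(n/k)}\Bigr).\;}
\]
\end{thm}

\begin{proof}
Here $o(1)$ denotes a quantity which is uniformly small when $n$ and $n/k$ are
large. Put
\[
    L=\frac k{\log(n/k)}\ge(\log\log n)^6,\qquad
    a=\lambda_{(k)},\qquad r=|a-\zeta| .
\]
The numbers $\mu(D(\zeta,|\lambda_i-\zeta|))$ are independent and uniform on
$[0,1]$. With probability tending to one, their $k$th order statistic is
$(1+o(1))k/n$ for all $k\ge\log n$, and then $\kappa nr^2\sim k$. Fix a spectrum
with this property which satisfies Lemma~\ref{lem:typical}, and hence
Theorem~\ref{thm:expansion}.

For both levels chosen below, $\Lambda\sim\log(n/k)$. Therefore
\begin{equation}\label{eq:rL}
    \frac{\kappa nr^2}\Lambda\sim L,\qquad
    r\asymp\ell\sqrt{\Lambda L/M},\qquad \log\Lambda=o(L).
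\end{equation}
For both levels we will also have $r=o(\sigma_1)$. For $|\theta|=O(r/\Lambda)$,
put $t_i=\langle\theta,h_i\rangle$. Then
\begin{equation}\label{eq:t}
    \max_i|t_i|\le\frac{|\theta|}{\sigma_1}=o(1),\qquad
    \sum_it_i^2=(1+o(1))\frac{\kappa n\Lambda}2|\theta|^2 .
\end{equation}

\emph{Upper bound.} Choose a level $M\asymp L$ for which the exceptional
probability in Theorem~\ref{thm:expansion} is at most $e^{-2L}$. Then
$r\asymp\ell\sqrt\Lambda$, so $\ell\log\Lambda$ and $|X(\mu_n)|$ are $o(r)$. Hence
\[
    \sum_{j\ge k}P_{(j)}\le e^{-2L}+\PP_A\{|Y|\ge(1-o(1))r\},
    \qquad Y=\frac1{\kappa n}\sum_i(E_i-1)h_i .
\]
On the last event, $\langle\omega,Y\rangle\ge(1-o(1))r$ for one of
$\lceil\Lambda\rceil$ equally spaced unit vectors $\omega$. For
$\theta=2r\omega/\Lambda$ this means that $\sum t_i(E_i-1)\ge(2-o(1))L$. By
\eqref{eq:t},
\[
    \EE_A\exp\sum_it_i(E_i-1)=\prod_i\frac{e^{-t_i}}{1-t_i}=e^{(1+o(1))L}.
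\]
Markov's inequality and a union over $\omega$ give the bound $e^{-(1-o(1))L}$.

\emph{Lower bound.} We steer the trajectory close to $a$ by a small tilt of all
the weights, and then capture it by increasing the weight of $a$ alone. Choose a
level $M\asymp L/(\log\log(n/k))^4$, which is possible since
$L\ge(\log\log n)^6$. Then $r\asymp\ell\sqrt\Lambda\log^2\Lambda$. Let
$\mathcal G$ be the set of vectors $(E_i)$ for which
\[
    \nu_n\text{ is $2$-regular}\qquad\text{and}\qquad
    |\zeta+X(\nu_n)-a|\le\ell .
\]

\emph{Step 1: steering.} Fix $0<\gamma<1$ and let
$\Theta=D(0,(2+\gamma)r/\Lambda)$. Note that $|\theta|=o(\ell)$ on $\Theta$. By
Lemma~\ref{lem:typical} and Chebyshev's inequality, with $\PP_A$-probability at
least $1/2$ the measure $\nu=\nu_n$ is $1$-regular and
\[
    |X(\nu)|\le2\ell\sqrt\Lambda,\qquad
    S:=\frac1\kappa\int hh^Td\nu=\frac\Lambda2I+O(\log\Lambda).
\]
Indeed, $\EE_A|Y|^2\le C\ell^2\Lambda/M$, and the entries of $S$ have conditional
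variance at most $C\Lambda/(n\sigma_1^2)$.

For such $\nu$ and for $\theta\in\Theta$, put
$\nu^\theta=(1+\langle\theta,h\rangle)\nu$. For $v\in D(\zeta,2\sigma_1)$ and
$\ell\le\sigma\le1$, the mass bound in \eqref{eq:regular} gives
\[
    \int|h|\,e^{-|x-v|/\sigma}d\nu\le C\sigma .
\]
For $\sigma\le\sigma_1$ this follows from $|h|\le1/\sigma$. For $\sigma>\sigma_1$,
sum over dyadic annuli around $\zeta$, starting at radius $\sigma_1$. By
\eqref{eq:D1}, $[\nu^\theta-\nu]_{v,\sigma}\le C|\theta|/\sigma$, so $\nu^\theta$
is $2$-regular.

Moreover, $X(\nu^\theta)=X(\nu)+S\theta$. The solution of
$\zeta+X(\nu^\theta)=a$ has modulus $(2+o(1))r/\Lambda$. The disk of radius
$\ell/\Lambda$ around it lies in $\Theta$, and on this disk
$|\zeta+X(\nu^\theta)-a|\le\ell$. It fills a fraction at least
$c\ell^2/r^2\ge\Lambda^{-2}$ of $\Theta$.

Let $\PP_\theta$ be the law of independent exponential variables with means
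$1+t_i$. By Fubini's theorem, there is $\theta\in\Theta$, depending only on the
spectrum and on $k$, with $\PP_\theta(\mathcal G)\ge\frac12\Lambda^{-2}$.

\emph{Step 2: the cost of the tilt.} A direct integration gives
\[
    \EE_A\Bigl(\frac{d\PP_\theta}{d\PP_A}\Bigr)^{1+\gamma}
    =\prod_i\frac{(1+t_i)^{-\gamma}}{1-\gamma t_i}
    =\exp\Bigl(\Bigl(\frac{\gamma(1+\gamma)}2+o(1)\Bigr)\sum_it_i^2\Bigr).
\]
By H\"older's inequality, \eqref{eq:rL} and \eqref{eq:t},
\begin{equation}\label{eq:costG}
    \PP_A(\mathcal G)\ge\PP_\theta(\mathcal G)^{1+1/\gamma}
    \Bigl(\EE_A\Bigl(\frac{d\PP_\theta}{d\PP_A}\Bigr)^{1+\gamma}\Bigr)^{-1/\gamma}
    \ge\exp\bigl(-((1+\gamma)^3+o(1))L\bigr).
\end{equation}

\emph{Step 3: capture.} Take a vector in $\mathcal G$, with measure $\nu$, and add
$M\log^3\Lambda$ to the coordinate belonging to $a$. The new measure is
$\tilde\nu=\nu+y\delta_a$, where $y=\ell^2\log^3\Lambda=o(\ell\sigma_1)$. By
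\eqref{eq:D1} it satisfies the hypothesis of Lemma~\ref{lem:linear}, and
$|X(\tilde\nu)-X(\nu)|\le\ell$. Hence $|w_{\tilde\nu}(\sigma_1)-a|\le C\ell$.

Put $R=\ell\log^{5/4}\Lambda$. By Lemma~\ref{lem:majority}(b) and
\eqref{eq:regular}, $|w_{\tilde\nu}(\sigma)-a|\le C\ell\log\Lambda\le R$ for all
$\sigma\in[R,\sigma_1]$. Also $Z_\nu(R,w_{\tilde\nu}(R))\le CR^2=o(y)$. By
Lemma~\ref{lem:majority}(b), the limiting eigenvalue is $a$.

Thus the basin of $a$ contains a translate of $\mathcal G$. The translation
multiplies the exponential density by $\exp(-M\log^3\Lambda)=e^{-o(L)}$. Together
with \eqref{eq:costG}, this proves the lower bound once $\gamma$ is small enough.
\end{proof}

\begin{cor}[Coverage without filtering]\label{cor:coverage}
Let $\mathcal C_N$ be the number of distinct eigenvalues found by $N$ independent
unfiltered runs. If $(\log\log n)^7\le\log N=o(n)$, then, in probability,
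\[
    \boxed{\;\frac{\mathcal C_N}{\log N\,\log(n/\log N)}\longrightarrow1.\;}
\]
\end{cor}

\begin{proof}
Let $k_N$ be the denominator, so that $k_N=o(n)$. For fixed $t>0$ and
$k\sim tk_N$, we have $k/\log(n/k)\sim t\log N$. If $t>1$, then by
Theorem~\ref{thm:capture} the probability that some run ends at a rank above
$tk_N$ is at most $N^{-c}$, with $c=c(t)>0$. If $t<1$, then every rank between
$k_0=\log n\,(\log\log n)^6$ and $tk_N$ has capture probability at least
$N^{c-1}$. Each such rank is missed with probability at most
$\exp(-N^c)=o(1/n)$. Finally, $k_0=o(k_N)$.
\end{proof}

\begin{rem}
For fixed $t\in(0,1)$, Theorem~\ref{thm:capture} shows that the ranks above $tn$
have total capture probability at most $e^{-c(t)n}$, for a typical spectrum. Since
$P_j\ge2^{1-n}$, the number of unfiltered runs needed to find a fixed positive
fraction of the spectrum is $e^{\Theta(n)}$.
\end{rem}

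\section{Polynomial filtering}\label{sec:filter}

Now each run uses an independent polynomial $q(x)=\sum_{l=0}^m\xi_lx^l$. The
vector $\xi$ is independent of $A$ and $u$, and has a fixed positive continuous
density on $\mathbb C^{m+1}$, for instance a Gaussian one. This class of laws is
preserved by affine changes of the variable $x$. Let $P_j^{(m)}$ be the capture
probability of $\lambda_j$, conditional on the spectrum and in the original
unsorted labeling.

\begin{thm}\label{thm:filter}
Let the spectrum be as in Section~\ref{sec:continuum}, and let
$K_0\subset\inte K$ be compact. There is $m_0$ such that, for every $m\ge m_0$
and every coefficient density as above, there are $c,C>0$ with
\[
    \boxed{\;\PP\Bigl\{\lambda_j\in K_0,\ P_j^{(m)}<\frac tn\Bigr\}\le Ct^c\;}
\]
for all large $n$ and all $e^{-\sqrt n}\le t\le1$. If $K_0$ is a sufficiently
small disk centered at $\zeta$, one may take $m_0=1$.
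\end{thm}

A filter close to $e^{\bar\beta x}$ acts almost like the initial condition
$W(0)=\beta$. We therefore follow the flow backwards from $\lambda_j$ to find the
right values of $\beta$. In this section constants may depend on $K_0$.

\begin{definition}
A positive measure $\nu$ on $K$ is \emph{$(\gamma,\sigma_*)$-tame at $a$} if
$[\nu-\mu]_{a,\sigma}\le\gamma\sqrt{\sigma_*/\sigma}$ for all
$\sigma_*\le\sigma\le1$.
\end{definition}

Let $\mathcal U$ be the set of real functions $\psi$ with $\|\psi\|_{C^2}\le1$.
Apply Lemma~\ref{lem:drift} to $e^\psi\mu$ and $e^\psi\nu$, using \eqref{eq:D2}
and \eqref{eq:D3}. We obtain constants $\gamma_0,\sigma_0>0$ with the following
property. If $\nu$ is $(\gamma,\sigma_*)$-tame at $a\in K_0$ and
$\gamma\le\gamma_0$, then for $\psi\in\mathcal U$,
$\sigma_*\le\sigma\le\sigma_0$ and $|w-a|\le\sigma$,
\begin{equation}\label{eq:tame}
    Z_{e^\psi\nu}\le C_1\sigma^2,\qquad
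    \frac{|b_{e^\psi\nu}|}\sigma+\|\nabla b_{e^\psi\nu}\|
    \le C_1\Bigl(\sigma+\gamma\sqrt{\frac{\sigma_*}\sigma}\Bigr)\le\frac18 .
\end{equation}

\begin{lem}\label{lem:backward}
Let $\nu$ be $(\gamma_0,\sigma_*)$-tame at $a\in K_0$, and let
$\sigma_*\le\tau\le\sigma_0$. For $\psi\in\mathcal U$ and $v\in D(a,\tau)$,
consider the $e^\psi\nu$-trajectory with $w(\tau)=v$, and let
$\Gamma_\tau(\psi,v)$ be its initial value $W(0)$. This trajectory satisfies
$|w(\sigma)-a|\le\sigma$ on $[\tau,\sigma_0]$. Moreover, there is
$C_2=C_2(K,f,K_0)$ such that, for $\Gamma_i=\Gamma_\tau(\psi_i,v_i)$, we have
$|\Gamma_i|\le C_2$ and
\begin{align*}
    |\Gamma_1-\Gamma_2|&\le C_2\bigl(|v_1-v_2|+\|\psi_1-\psi_2\|_\infty\bigr),\\
    |v_1-v_2|&\le C_2\bigl(|\Gamma_1-\Gamma_2|+\|\psi_1-\psi_2\|_\infty\bigr).
\end{align*}
\end{lem}

\begin{proof}
By \eqref{eq:tame}, $|dw/d\sigma|\le1/4$ while $|w-a|\le\sigma$. This proves the
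first assertion. Since $|W'|\le1$, we also get $|\Gamma_i|\le2\sigma_0^{-2}$.

Along the segment from $\psi_1$ to $\psi_2$, the derivative of $b$, or of $z$, is
the covariance of $x$ and $\psi_2-\psi_1$ under the tilted measure. It is bounded
by $\|\psi_1-\psi_2\|_\infty$ times the standard deviation of $x$. That deviation
is always at most one. It is $O(\sigma)$ in the region of \eqref{eq:tame}, because
$\nabla b=2\sigma^{-2}\operatorname{Cov}(x)-I$. So on $[\tau,\sigma_0]$ the two
trajectories satisfy
\[
    \Bigl|\frac d{d\sigma}(w_1-w_2)\Bigr|
    \le C\bigl(1+\sigma_*^{1/2}\sigma^{-3/2}\bigr)|w_1-w_2|
    +C\|\psi_1-\psi_2\|_\infty ,
\]
and the coefficient has a bounded integral. On $0\le s\le\sigma_0^{-2}$ we have
$|(W_1-W_2)'|\le2|W_1-W_2|+\|\psi_1-\psi_2\|_\infty$. Gronwall's inequality, in
each direction of time, gives the two estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
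Condition on $a=\lambda_j\in K_0$ and put
$\nu^\circ=n^{-1}\sum_{i\ne j}E_i\delta_{\lambda_i}$. Let $1\le M\le\sqrt n$ be
real and let $\ell=\sqrt{M/n}$. We choose constants $G$ large, $B$ large and
$\gamma$ small, in this order, and put $\sigma_*=B\ell$. In Steps 1--3 we assume
that
\begin{equation}\label{eq:event}
    \nu^\circ\text{ is $(\gamma,\ell)$-tame at }a,\qquad GM\le E_j\le2GM .
\end{equation}
By \eqref{eq:D1}, for $\sigma\ge\sigma_*$ we have
$[\nu_n-\mu]_{a,\sigma}\le(\gamma+CG/B^2)\sqrt{\sigma_*/\sigma}$. So $\nu_n$ is
$(\gamma_0,\sigma_*)$-tame at $a$. Write $\Gamma=\Gamma_{\sigma_*}$ for the map of
Lemma~\ref{lem:backward} associated with $\nu_n$.

\emph{Step 1: a target disk.} Let $\psi\in\mathcal U$, and consider an
$e^\psi\nu_n$-trajectory with $w(\sigma_*)\in D(a,\ell/2)$. Apply
Lemma~\ref{lem:majority}(b), with \eqref{eq:tame} for $\nu^\circ$. Between the
scales $\sigma_*$ and $\ell$, the distance $|w-a|$ grows by at most
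$2C_1B(B\ell+\gamma)\ell<\ell/2$. At the scale $\ell$ we have
$Z_{e^\psi\nu^\circ}\le C_1\ell^2$, while the atom at $a$ has mass at least
$e^{-1}G\ell^2$. If $G>e^2C_1$, the limiting eigenvalue is $a$.

\emph{Step 2: filters which hit the target.} On $\{\xi_0\ne0\}$, introduce smooth
coordinates $(\xi_0,\beta,\eta)$ by
\[
    q(x)=\xi_0\Bigl[\Bigl(1+\frac{\bar\beta x}m\Bigr)^m+\sum_{l=2}^m\eta_lx^l\Bigr].
\]
They have a positive continuous joint density. Write
$|q|^2=|\xi_0|^2e^{2\langle\beta,x\rangle+\psi_\beta(x)}$. For $\eta=0$ we have
$\psi_\beta=2\Rea\bigl(m\log(1+\bar\beta x/m)-\bar\beta x\bigr)$. Hence, for
$|\beta|\le R\le m/4$,
\begin{equation}\label{eq:psi}
    \|\psi_\beta\|_{C^2}\le CR^2/m,\qquad
    \|\nabla_\beta\psi_\beta\|_\infty\le CR/m,
\end{equation}
with an absolute constant $C$. By continuity, \eqref{eq:psi} holds with $C$
doubled whenever $|\eta|\le\eta_0(m,R)$. Fix such an $\eta$.

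The filtered run is the $e^{\psi_\beta}\nu_n$-trajectory with $W(0)=\beta$. It
passes through $v$ at the scale $\sigma_*$ exactly when
$\beta=\Gamma(\psi_\beta,v)$. Suppose that, for a small constant $\eps_2$ depending
only on $C_2$,
\begin{equation}\label{eq:R}
    R(1+R)\le\eps_2m,\qquad
    |\Gamma(0,v)|\le R/2\quad\text{for all }v\in D(a,\ell/2).
\end{equation}
By \eqref{eq:psi} and Lemma~\ref{lem:backward}, we then have
$\psi_\beta\in\mathcal U$, and $\beta\mapsto\Gamma(\psi_\beta,v)$ is a contraction
of $D(0,R)$ into itself. Its fixed point $\beta(v)$ is continuous in $v$, and the
last estimate of the lemma gives $|v_1-v_2|\le C|\beta(v_1)-\beta(v_2)|$. So the
set of these fixed points is mapped onto $D(a,\ell/2)$ by a $C$-Lipschitz map, and
has area at least $c\ell^2\ge c/n$.

Integrate over $1\le|\xi_0|\le2$ and $|\eta|\le\eta_0$. By Step 1, the probability
over the filter that the run ends at $a$ is at least $c/n$.

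\emph{Step 3: the choice of degree.} For general $K_0$, condition \eqref{eq:R}
holds with $R=2C_2$ and every sufficiently large $m$.

For the last assertion of the theorem, fix the constants for some disk in
$\inte K$ centered at $\zeta$, and choose $R>0$ with $R(1+R)\le\eps_2$. By
Proposition~\ref{prop:zeta}, we may choose $\tau\le\sigma_0$ so small that
$4C_2\tau\le R$, $|w_\mu(\tau)-\zeta|\le\tau/4$, and $K_0=D(\zeta,\tau/4)$ lies in
that disk. Tameness gives $[\nu_n-\mu]_{a,1}\to0$. So by
Lemma~\ref{lem:drift}(d), $w_{\nu_n}(\tau)\in D(a,\tau)$ for large $n$. This
trajectory has initial value $0$. The $\nu_n$-trajectory with $w(\sigma_*)=v$ also
lies in $D(a,\tau)$ at the scale $\tau$. Lemma~\ref{lem:backward} at that scale
gives $|\Gamma(0,v)|\le2C_2\tau\le R/2$. Thus \eqref{eq:R} holds for every
$m\ge1$.

\emph{Step 4: the probability of \eqref{eq:event}.} Apply
Lemma~\ref{lem:bernstein} to the remaining $n-1$ eigenvalues at dyadic scales, and
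use \eqref{eq:D2}. The change of normalization contributes only $O(1/n)$ to the
discrepancy. So tameness fails with probability at most
$\sum_{i\ge0}2e^{-c2^iM}\le Ce^{-cM}$. By Markov's inequality, outside a set of
spectra of probability $Ce^{-cM}$, it holds with $\PP_A$-probability at least
$1/2$. The condition on $E_j$ is independent of it and has probability at least
$e^{-GM}/2$. Hence, for some $c_1\in(0,1)$,
\[
    \PP\bigl\{\lambda_j\in K_0,\ P_j^{(m)}<c_1e^{-GM}/n\bigr\}\le Ce^{-cM}.
\]
Put $t=c_1e^{-GM}$. This covers $e^{-\sqrt n}\le t\le c_1e^{-G}$, and larger $t$
are covered by increasing $C$.
\end{proof}

\begin{cor}[Coverage with filtering]\label{cor:filter}
For filtered runs and large $n$, the following hold.
\begin{alphalist}
\item For every $m\ge1$, $n$ runs find on average at least $cn$ eigenvalues.
\item For every $\eps>0$ and every $m\ge m_0(\eps)$, there is $C$ such that $Cn$
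runs find on average at least $(1-\eps)n$ eigenvalues.
\item For compact $K_0\subset\inte K$ and $m\ge m_0(K_0)$, there is $C$ such that
$n^C$ runs find every eigenvalue in $K_0$, with probability tending to one.
\end{alphalist}
\end{cor}

\begin{proof}
An eigenvalue with $P_j^{(m)}\ge t/n$ is missed by $N$ runs with probability at
most $e^{-tN/n}$. For (a), use the small disk $K_0$ of Theorem~\ref{thm:filter}
and choose $t$ with $Ct^c\le\mu(K_0)/2$. For (b), choose successively $K_0$, $t$
and $N/n$ so that $1-\mu(K_0)$, $Ct^c$ and $e^{-tN/n}$ are at most $\eps/3$. For
(c), take $t=n^{-2/c}$ and $N\ge n^2/t$, and sum over $j$.
\end{proof}

Finally, we show that the degree must grow as $K_0$ exhausts $K$.

\begin{prop}\label{prop:rim}
For every $m$ there is $d>0$ such that, for all large $n$ and every fixed nonzero
filter $q$ of degree at most $m$,
\[
    \PP\{\dist(\lambda_*,\partial K)<d\}\le2\exp(-n^{1/5}).
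\]
\end{prop}

\begin{proof}
Normalize the coefficient vector of $q$ to have length one. For $w\in K$ and
$\sigma\le1$, put $Q(y)=|q(w+\sigma y)|^2$. Fix a norm on the real polynomials of
degree at most $2m$. Since $w+\sigma(K-w)\subset K$, equivalence of norms gives
\[
    \sigma^{-2}Z_{|q|^2\mu}(\sigma,w)\ge c\int_{K-w}Q\,dy\ge c_m\|Q\| .
\]
The functions $Qe^{-|y|^2}$ and $yQe^{-|y|^2}$ have $H$-norm at most $C_m\|Q\|$.
Therefore
\begin{equation}\label{eq:rim}
    |b_{|q|^2\nu}(\sigma,w)|\le C_m\sigma
\end{equation}
whenever $[\nu-\mu]_{w,\sigma}$ is below a constant depending on $m$.

Taking $\nu=\mu$, we see that $w_{|q|^2\mu}(\sigma)$ converges to a point
$\zeta(q)$, with error $O_m(\sigma)$ uniformly in $q$. So $\zeta(q)$ is continuous
in $q$. It is an interior point by the proof of Proposition~\ref{prop:zeta}.
Indeed, the limiting measure on the sector $T$ is now $|x|^{2l}dx$, where $l$ is
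the order of vanishing of $q$ at $\zeta(q)$. The weight $|x|^{2l}$ is
nondecreasing along the half-lines used there, so integration by parts shows that
$F$ is still positive. By compactness, $\dist(\zeta(q),\partial K)\ge2d$ for some
$d>0$ and all $q$.

By Lemma~\ref{lem:bernstein} and \eqref{eq:D2}, outside an event of probability
$Cn\exp(-cn^{1/4})$ we have $[\nu_n-\mu]_{w,\sigma}\le n^{-1/8}$ for all $w\in K$
and $n^{-1/4}\le\sigma\le1$. Fix a small $\tau$. Use Lemma~\ref{lem:drift}(d) and
\eqref{eq:D3} down to the scale $\tau$, and \eqref{eq:rim} from $\tau$ down to
$n^{-1/4}$. At the time $s=\sqrt n$ this gives
$|z-\zeta(q)|\le C_m\tau+o(1)\le d/2$. Almost surely $q$ vanishes at no
eigenvalue. So Lemma~\ref{lem:late} with $M=n^{1/5}$ gives
$|z-\lambda_*|\le Cn^{-1/20}$, outside a further event of probability
$\exp(-n^{1/5})$.
\end{proof}

Averaging over $q$, we see that polynomially many runs with filters of a fixed
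degree, drawn independently of $A$ and $u$, miss a boundary layer of fixed width
with probability tending to one. We have not determined how the width of this
layer depends on the degree.

\end{document}
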